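# Reweighting Is Not Enough: Linear Convergence at a Universal Rate for Robust Cost-Efficient Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

RACER (Zhang et al., 2026) routes queries between LLM judges by maximizing worst-case accuracy under a worst-case budget. Its convergence theorem needs order $M^2K^2/\beta^2$ iterations per digit of accuracy, where $M$ bounds the cost, $K$ bounds a density ratio, and $\beta$ is the regularization weight. The proof also holds the worst-case distributions fixed, although they depend on the policy. We treat the full robust problem and propose CIRCE, which combines an implicitly reweighted policy step with a search over five scalars. After $t$ steps, its KL divergence to the optimal router is at most $(7/\beta+14M^2/\beta^2)\,0.91^t$. This holds for every closed convex policy class, number of judges and uncertainty radius, with no density-ratio assumption. We also show that the change of policy step is necessary. Among deterministic methods that access the policy class through RACER's step, the optimal dimension-free rate is $\Theta(t^{-2})$, even when density ratios are bounded. With implicit steps it is $e^{-\Theta(t)}$.

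## 1 Introduction

A reasoning judge is often more accurate than a non-reasoning judge, but it costs several times as much. A router chooses between them query by query, and it should respect its budget when the query distribution moves. Zhang et al. (2026) model this as constrained distributionally robust optimization over a KL ball. Their main theorem (Theorem 4.2) states that the iterates of their primal–dual method, RACER, satisfy

$$
\mathrm{KL}(\pi_t\Vert\pi^*)\le \frac{M^2K^2}{2\beta^2}\left(\frac{M^2K^2}{M^2K^2+2\beta^2}\right)^{2t}(\lambda_0-\lambda^*)^2. \tag{1}
$$

This guarantee has three weaknesses. First, at their default $\beta=0.005$ and a cost bound $M\ge10$, the contraction factor is at least $1-10^{-6}$. Second, the radius of a KL ball does not bound $K$ independently of the sample size. Third, the proof uses one fixed pair of worst-case distributions for all policies, so it solves a reweighted problem rather than the robust one. This leads us to ask:

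*Can the robust routing problem itself be solved at a linear rate that does not depend on the instance?*

We answer this with **Cutting-plane Implicit Reweighting for Cost-Efficient routing (CIRCE)**. Its policy step evaluates the sample weights at the new policy. Its outer loop learns the two temperatures, the two baselines and the budget multiplier together.

We make the following **contributions**.

- We prove convergence for the full robust problem with contraction factor $0.91$ (Theorem 4.2). The iteration count is logarithmic in $M$ and $1/\beta$. It does not depend on $K$, the radius or the sample size.
- We cover any finite set of judges and a family of divergences containing KL and $\chi^2$, two extensions that Zhang et al. (2026) leave open. The same rate holds without regularization, with the budget met exactly (Corollary 4.3).
- We show that the optimal rate for RACER's policy step is polynomial (Theorem 4.5). Hence no deterministic black-box use of that step extends (1) to the robust problem.
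- We show that implicit steps cannot converge superlinearly in the worst case (Theorem 4.6).

## 2 Does Reweighting Solve the Robust Problem?

Write $r^\pi$ and $c^\pi$ for the expected reward and cost of a policy on a sample, and $\mathcal H(\pi)$ for its mean entropy. Given sample weights $w,v$ and a multiplier $\lambda$, RACER computes

$$
\arg\max_{\pi\in\Pi}\ \mathbb E[w\,r^\pi-\lambda v\,c^\pi]+\beta\mathcal H(\pi). \tag{2}
$$

We call this an *explicit* step, because the weights are fixed before the policy is chosen. A natural approach to the robust problem is to reset the weights to the worst case for the current policy. This can fail on two samples.

**Example 2.1.** Fix any $\beta>0$ and any KL radius $\delta>0$. Take two equally likely queries on which only the reasoning judge is correct, and let $x_i$ be the probability of selecting it on query $i$. Allow all policies. Let the cost be a constant below the budget, so a multiplier started at zero stays there.

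The densities in the ball are $(1+u,1-u)$ with $|u|\le\kappa$, for some $\kappa\in(0,1]$. Step (2) returns $x_i=1/(1+e^{-w_i/\beta})$. If $x_1<x_2$, the worst-case weights are $(1+\kappa,1-\kappa)$, and the next policy has $x_1>x_2$. Every asymmetric start therefore enters a cycle of length two, although all density ratios are at most $2$.

Damping can remove such cycles, but Theorem 4.5 shows that it cannot restore (1).

## 3 CIRCE: Cutting-Plane Implicit Reweighting

### 3.1 Notation

Let $\rho$ be any distribution of query–label pairs $(z,l)$, for example an empirical one, and write $\mathbb E$ for expectation under $\rho$. A policy assigns to each $z$ a distribution $\pi(\cdot\mid z)$ on a finite set of judges. Put

$$
r^\pi=\sum_a\pi(a\mid z)\,r(z,a,l),\qquad c^\pi=\sum_a\pi(a\mid z)\,c(z,a).
$$

The entropy $\mathcal H(\pi)$ and the divergence $\mathrm{KL}(\pi\Vert\pi')$ are averaged over $\rho$. With two judges, $h$ denotes the binary entropy. We use two assumptions throughout.

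**Assumption 1 (Policy class).** The class $\Pi$ is nonempty, convex and closed in $L^2(\rho)$.

**Assumption 2 (Boundedness).** Rewards lie in $[0,1]$ and costs lie in $[0,M]$.

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$. We require its conjugate $\phi^*(x)=\sup_{w\ge0}\{wx-\phi(w)\}$ to be finite and differentiable on $\mathbb R$. The KL divergence has $\phi(w)=w\log w-w+1$ and $\phi^*(x)=e^x-1$. For a radius $\delta>0$, define

$$
\mathcal U=\{w\ge0:\ \mathbb Ew=1,\ \mathbb E\phi(w)\le\delta\},\qquad W(f)=\sup_{w\in\mathcal U}\mathbb E[wf].
$$

The worst-case reward and cost are $R(\pi)=1-W(1-r^\pi)$ and $C(\pi)=W(c^\pi)$. The budget is $B\in[0,M]$, since a larger budget is vacuous. The regularized Lagrangian is

$$
\mathcal L(\pi,\lambda)=R(\pi)-\lambda\,(C(\pi)-B)+\beta\mathcal H(\pi)+\tfrac\beta2\lambda^2,\qquad \lambda\in[0,\Lambda]. \tag{3}
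$$

Let $J(\pi)=\min_{\lambda\in[0,\Lambda]}\mathcal L(\pi,\lambda)$ and $J^*=\max_\Pi J$. For $\beta>0$ we set $\Lambda=M/\beta$. This loses nothing, because the minimizer over all $\lambda\ge0$ is $(C(\pi)-B)_+/\beta$. For $\beta=0$, any $\Lambda>0$ is allowed.

### 3.2 Proposed Method: CIRCE

For a scaled temperature $\tau>0$ and a baseline $s$, let

$$
S(f;\tau,s)=s+\tau+\frac\tau\delta\,\mathbb E\,\phi^*\!\left(\frac{\delta(f-s)}{\tau}\right).
$$

The duality theorem for divergence balls (Ben-Tal et al., 2013; Shapiro, 2017) states that, for bounded $f$,

$$
W(f)=\inf_{\tau>0,\ s\in\mathbb R}S(f;\tau,s). \tag{4}
$$

The function $S$ can blow up exponentially as $\tau\to0$. However, it grows slowly when either parameter *increases*, and our analysis needs only this one-sided control.

**Lemma 3.1.** *The function $S$ is jointly convex in $(f,\tau,s)$. If $0\le f\le1$, the infimum in (4) may be restricted to $(\tau,s)\in(0,1]\times[0,1]$. For all $a,b\ge0$,*

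$$
S(f;\tau+a,s+b)\le S(f;\tau,s)+a+b. \tag{5}
$$

Collect the parameters as $u=(\tau_r,s_r,\tau_c,s_c)$ and $y=(u,\lambda)\in Y:=[0,2]^4\times[0,\Lambda]$. For positive temperatures, define

$$
\Phi(\pi,u,\lambda)=1-S(1-r^\pi;\tau_r,s_r)-\lambda\big(M\,S(c^\pi/M;\tau_c,s_c)-B\big)+\beta\mathcal H(\pi)+\tfrac\beta2\lambda^2 .
$$

By (4), $\Phi(\pi,u,\lambda)\le\mathcal L(\pi,\lambda)$.

An *implicit* step maximizes $\Phi(\cdot,y)$ over $\Pi$. This is an ordinary expected-utility problem under $\rho$, with no adversary and no budget constraint. The weights of a policy $\pi$ at $y$ are

$$
w=(\phi^*)'\!\left(\frac{\delta(1-r^\pi-s_r)}{\tau_r}\right),\qquad v=(\phi^*)'\!\left(\frac{\delta(c^\pi/M-s_c)}{\tau_c}\right). \tag{6}
$$

We call $\pi\in\Pi$ *$\zeta$-accurate at $y$* if it maximizes the objective in (2) to within $\zeta$, with the weights (6) computed from $\pi$ itself. Exact implicit steps are $0$-accurate. This fact and Lemma 3.1 are proved in Appendix A.1.

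The outer loop uses the vector $g=(\nabla_u\Phi,-\partial_\lambda\Phi)$, which equals

$$
g=\Big(\tfrac{\mathbb E\phi(w)}\delta-1,\ \ \mathbb Ew-1,\ \ \lambda M\big(\tfrac{\mathbb E\phi(v)}\delta-1\big),\ \ \lambda M(\mathbb Ev-1),\ \ MS(c^\pi/M;\tau_c,s_c)-B-\beta\lambda\Big). \tag{7}
$$

> **Algorithm 1: CIRCE**
>
> **Input:** number of steps $t$, step accuracy $\zeta\ge0$. Set $Y_0=Y$.
>
> For $k=1,\dots,t$:
>
> 1. **Query.** Let $y_k=(u_k,\lambda_k)$ be the centroid of $Y_{k-1}$.
> 2. **Policy step.** Find $\pi_k$ that is $\zeta$-accurate at $y_k$, and compute $g_k$ by (7).
> 3. **Cut.** Put $\ell_k(y)=\langle g_k,y-y_k\rangle$ and $Y_k=\{y\in Y_{k-1}:\ell_k(y)\ge0\}$.
>
> **Certificate.** Compute $\varepsilon_t=\max_{y\in Y}\min_{k\le t}\ell_k(y)$. Find a probability vector $\alpha$, with at most six nonzero entries, such that $\sum_k\alpha_k\ell_k\le\varepsilon_t$ on $Y$.
>
> **Return** the mixture $\bar\pi_t=\sum_k\alpha_k\pi_k$ and the iterate $\hat\pi_t$ of largest weight.

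Every centroid is interior to $Y$, so its temperatures are positive. Centroids and certificates involve only five-dimensional polytopes and take $\mathrm{poly}(t)$ arithmetic operations.

## 4 Theoretical Results

We first identify the target policy, then prove convergence to it, and finally give lower bounds. The proofs are in Appendix A.

### 4.1 Uniqueness of the Robust Router

The following standard statement extends Theorem 4.1 of Zhang et al. (2026) to policy-dependent worst cases.

**Theorem 4.1 (Saddle point and error bound).** *The function $\mathcal L$ has a saddle point $(\pi^*,\lambda^*)$ on $\Pi\times[0,\Lambda]$. If $\beta>0$, it is unique up to $\rho$-null sets, and*

$$
\beta\,\mathrm{KL}(\pi\Vert\pi^*)\le J^*-\mathcal L(\pi,\lambda^*)\qquad\text{for all }\pi\in\Pi. \tag{8}
$$

### 4.2 Convergence at a Universal Rate

**Theorem 4.2 (Linear convergence of CIRCE).** *Under Assumptions 1 and 2, for every $\delta>0$, $\beta\ge0$ and $t\ge14$,*

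$$
J^*-J(\bar\pi_t)\le\varepsilon_t+\zeta\le(7+14M\Lambda)\,0.91^t+2\zeta .
$$

*If $\beta>0$, then*

$$
\boxed{\ \mathrm{KL}(\bar\pi_t\Vert\pi^*)\le\Big(\frac7\beta+\frac{14M^2}{\beta^2}\Big)\,0.91^t+\frac{2\zeta}\beta\ } \tag{9}
$$

*and $\mathrm{KL}(\hat\pi_t\Vert\pi^*)$ is at most six times this bound.*

With $M=10$, $\beta=0.005$ and exact steps, (9) is below $10^{-6}$ after 340 iterations. Bound (1) needs more than two million iterations for each digit.

The proof also covers the frozen-weight problem behind (1). There only $\lambda$ is searched, the policy step is exactly (2), and the bound becomes $4M^2\beta^{-2}2^{-t}$ for $t\ge2$. That special case is dual bisection, as in Ying et al. (2022).

Since the rate does not involve $\beta$, we can drop the regularization and solve the original constrained problem.

**Corollary 4.3 (Exact budget).** *Suppose $\pi_0\in\Pi$ satisfies $C(\pi_0)\le B-\xi$ with $\xi>0$. Run CIRCE for $t\ge14$ steps with $\beta=0$ and $\Lambda=1/\xi$. Let $e=(C(\bar\pi_t)-B)_+$ and $\pi'=(\xi\bar\pi_t+e\pi_0)/(\xi+e)$. Then $C(\pi')\le B$ and*

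$$
R(\pi')\ge\max\{R(\pi):\pi\in\Pi,\ C(\pi)\le B\}-(7+14M/\xi)\,0.91^t-2\zeta .
$$

The proof of (1) uses the closed form of (2) for the unrestricted policy class. In that setting an implicit step costs only a logarithmic factor more.

**Proposition 4.4 (Cost of a step).** *Consider two judges, the class of all policies, and a KL ball around the empirical distribution of $n\ge2$ samples. Restrict $\phi$ to $[0,n]$, which leaves $\mathcal U$ unchanged. For $\zeta\in(0,1)$, step $k$ takes*

$$
O\!\left(n\Big(k+\log\frac{n(1+\delta)(1+\beta)(1+M\Lambda)}{\zeta}\Big)\right)
$$

*arithmetic operations and evaluations of $\exp$ and $\log$.*

### 4.3 Limits of Explicit and Implicit Steps

Here we take two judges, a KL ball, a finitely supported $\rho$ and $\beta>0$. A method knows everything except $\Pi$, which it accesses through exact policy steps. Its output may be any policy.

An *explicit method* adaptively chooses functions $G(z)$ and receives the maximizer over $\Pi$ of $\mathbb E[G(z)\pi(1\mid z)]+\beta\mathcal H(\pi)$. This covers (2) with any rule for choosing weights, including damping, momentum and optimism.

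Call an instance *$K$-regular* if there are $w^*,v^*\in\mathcal U$, both bounded by $K$, such that:

- they attain $R(\pi^*)$ and $C(\pi^*)$, respectively;
- $\pi^*$ solves (2) for $(w^*,v^*,\lambda^*)$.

This is the density-ratio assumption behind (1), imposed at the solution on both distributions. Put $V=K\min\{1,\delta/\log K\}$.

**Theorem 4.5 (Optimal rate of explicit methods).** *Let $K\ge2$ and $\beta,\delta>0$.*

*(a) For every deterministic explicit method using $t\ge K/(10\beta)$ steps, there is a $K$-regular instance with $\lambda^*=0$ on which its output $\pi$ satisfies*

$$
\mathrm{KL}(\pi\Vert\pi^*)\ge\frac{V}{23000\,\beta^2t^2}.
$$

*The instance has binary rewards and $O(K^2t^2/V)$ equally likely samples.*

*(b) There is a deterministic method using $t$ steps of the form (2) whose output, on every $K$-regular instance, satisfies*

$$
\mathrm{KL}(\pi\Vert\pi^*)\le\frac{2V+(M\lambda^*)^2(1+2V)}{\beta^2t^2}.
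$$

On instances with $\lambda^*=0$, the bounds agree up to an absolute constant in all of $t,\beta,K,\delta$. Thus accuracy $\epsilon$ can require order $\epsilon^{-1/2}$ explicit steps, whereas $O(\log(1/\epsilon))$ implicit steps always suffice.

The logarithm is necessary too. A *sample-wise step* maximizes $\mathbb E[\chi(z,l,r^\pi,c^\pi)]+\beta\mathcal H(\pi)$ over $\Pi$, for any $\chi$ that is continuous and concave in its last two arguments. Step (2) and our implicit step are both of this form.

**Theorem 4.6 (No superlinear rate).** *For each $\beta>0$ and $\delta\in(0,\log\frac32)$, there are $c_0,q_0>0$ with the following property. For every $t$ and every deterministic method using $t$ sample-wise steps, some instance with three samples forces $\mathrm{KL}(\pi\Vert\pi^*)\ge c_0q_0^t$.*

## 5 Related Work

**Routing and Constrained Policy Optimization.** The robust routing model and the Lagrangian (3) are due to Zhang et al. (2026), the closest earlier work. For non-robust constrained MDPs, linear rates follow from dual bisection (Ying et al., 2022) and dual cutting planes (Gladin et al., 2023a). Lu et al. (2026) give last-iterate guarantees without coverage assumptions. In these three works, the model does not respond adversarially to the policy.

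**Distributionally Robust Optimization.** Formula (4) is classical. Mandal (2026) uses such duals to obtain statistical rates for robust policy learning. Ben-Tal et al. (2015) reduce robust problems to $O(\epsilon^{-2})$ nominal solves. Carmon and Hausler (2022) use a scalar search to reduce a divergence-constrained objective to polylogarithmically many penalized ones. Theorem 4.2 handles a robust objective and a robust constraint together, with a single logarithm and no dependence on the radius or the divergence.

**Cutting Planes and Oracle Complexity.** Our outer loop is the center-of-gravity method (Levin, 1965; Newman, 1965) with accuracy certificates (Nemirovski et al., 2010; Gladin et al., 2023b). Recovering a large solution from a small induced saddle problem follows Cox et al. (2015). Their framework assumes a Lipschitz saddle function, whereas $\Phi$ is in general unbounded. We use (5) in its place.

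Theorem 4.5(b) applies the accelerated scheme of Nesterov (2005) and Tseng (2008). Our lower bounds use resisting oracles (Nemirovski and Yudin, 1983). The chain in Theorem 4.5(a) is related to the Euclidean proximal lower bounds of Woodworth and Srebro (2016). Entropy and KL balls are not rotation invariant, so we use an exact sign symmetry instead.

## 6 Conclusion and Limitation

Robust cost-efficient routing can be solved at a universal linear rate without bounded density ratios. For general convex classes, this requires the weights to respond to the policy within each step.

Our guarantee concerns a certified iterate or a mixture of at most six, rather than the last iterate. It assumes exact expectations and a convex class, so it does not cover minibatch training of neural routers. For restricted classes, an implicit step may cost much more than an explicit one. The lower bounds concern deterministic black-box methods. We have not optimized the constant $0.91$, and we report no experiments.

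## Appendix A: Theoretical Analysis

### A.1 Properties of the Dual Representation (Lemma 3.1)

We have

$$
\frac\tau\delta\,\phi^*\!\left(\frac{\delta(f-s)}\tau\right)=\sup_{w\ge0}\Big\{w(f-s)-\frac\tau\delta\phi(w)\Big\}.
$$

The right side is jointly convex in $(f,\tau,s)$. Since $w\ge0$ and $\phi\ge0$, it is nonincreasing in $s$ and in $\tau$. This proves convexity and (5).

Next, $\phi^*$ is convex and nondecreasing, with $\phi^*(0)=0$ and $\phi^*(x)\ge x$. Hence $(\phi^*)'(0)=1$. For $0\le f\le1$, the derivative

$$
\partial_sS=1-\mathbb E\,(\phi^*)'\big(\delta(f-s)/\tau\big)
$$

is nonpositive for $s\le0$ and nonnegative for $s\ge1$. So we may take $s\in[0,1]$. Moreover $S\ge\tau$ always, while $S(f;\tau,1)\le1+\tau\to1$ as $\tau\downarrow0$. So values $\tau>1$ may be discarded. $\square$

**Exact steps are $0$-accurate.** Let $\pi$ maximize $\Phi(\cdot,y)$, and move toward $\pi'\in\Pi$ by a fraction $\theta$. The entropy changes by at least $\theta(\mathcal H(\pi')-\mathcal H(\pi))$. Divide the change in $\Phi$ by $\theta$ and let $\theta\downarrow0$. Dominated convergence gives

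$$
\mathbb E\big[w(r^{\pi'}-r^\pi)-\lambda v(c^{\pi'}-c^\pi)\big]+\beta\big(\mathcal H(\pi')-\mathcal H(\pi)\big)\le0 .
$$

### A.2 Saddle Point and Error Bound (Theorem 4.1)

The set $\Pi$ is weakly compact in $L^2(\rho)$. By dominated convergence, $\mathcal H$ and the maps $\pi\mapsto\mathbb E[wr^\pi]$ and $\pi\mapsto\mathbb E[wc^\pi]$, for $w\in\mathcal U$, are norm continuous on $\Pi$. Thus $\mathcal L(\cdot,\lambda)$ is concave and norm upper semicontinuous, hence weakly upper semicontinuous. The same holds for $\Phi(\cdot,y)$, so exact steps exist. Since $\mathcal L(\pi,\cdot)$ is convex and continuous, Sion's minimax theorem (Sion, 1958) gives a saddle point.

Now let $\beta>0$, let $F$ be concave, and let $\pi^\circ$ maximize $F_\beta=F+\beta\mathcal H$ on $\Pi$. For $\pi_\theta=(1-\theta)\pi^\circ+\theta\pi$,

$$
\mathcal H(\pi_\theta)-(1-\theta)\mathcal H(\pi^\circ)-\theta\mathcal H(\pi)=\theta\,\mathrm{KL}(\pi\Vert\pi_\theta)+(1-\theta)\,\mathrm{KL}(\pi^\circ\Vert\pi_\theta).
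$$

Therefore $F_\beta(\pi^\circ)\ge F_\beta(\pi_\theta)$ implies $F_\beta(\pi^\circ)-F_\beta(\pi)\ge\beta\,\mathrm{KL}(\pi\Vert\pi_\theta)$. Letting $\theta\downarrow0$ and using Fatou's lemma, we get

$$
\beta\,\mathrm{KL}(\pi\Vert\pi^\circ)\le F_\beta(\pi^\circ)-F_\beta(\pi). \tag{10}
$$

Taking $F_\beta=\mathcal L(\cdot,\lambda^*)$ gives (8). Saddle points form a product set, so (8) makes $\pi^*$ unique. Strict convexity in $\lambda$ makes $\lambda^*$ unique. $\square$

### A.3 Proof of Linear Convergence (Theorem 4.2)

**Step 1. Each cut compares $\pi_k$ with $\pi^*$.** For fixed $\lambda_k$, the function $\Phi-\beta\mathcal H$ is the expectation of a differentiable concave function of $(r^\pi,c^\pi,u)$. Apply its tangent inequality at $(\pi_k,u_k)$, and bound the policy terms by $\zeta$-accuracy. For $u$ with positive temperatures, this gives

$$
\Phi(\pi^*,u,\lambda_k)\le\Phi(\pi_k,y_k)+\langle\nabla_u\Phi(\pi_k,y_k),u-u_k\rangle+\zeta .
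$$

Convexity in $\lambda$ and $\Phi\le\mathcal L$ give

$$
\Phi(\pi_k,y_k)+\partial_\lambda\Phi(\pi_k,y_k)(\lambda-\lambda_k)\le\mathcal L(\pi_k,\lambda).
$$

Combining the two inequalities,

$$
\ell_k(u,\lambda)\ge\Phi(\pi^*,u,\lambda_k)-\mathcal L(\pi_k,\lambda)-\zeta. \tag{11}
$$

Fix $\omega>0$. By Lemma 3.1, there is $u^\circ\in((0,1]\times[0,1])^2$ at which both $S$-terms for $\pi^*$ are within $\omega$ of their infima. Let $\eta\in[0,1]$. By (5), every $u\in u^\circ+[0,\eta]^4$ satisfies

$$
\Phi(\pi^*,u,\lambda_k)\ge\mathcal L(\pi^*,\lambda_k)-(1+M\Lambda)(\omega+2\eta).
$$

Since $\mathcal L(\pi^*,\lambda_k)\ge J^*$, inequality (11) yields, for these $u$ and all $k$ and $\lambda\in[0,\Lambda]$,

$$
\ell_k(u,\lambda)\ge J^*-\mathcal L(\pi_k,\lambda)-(1+M\Lambda)(\omega+2\eta)-\zeta. \tag{12}
$$

**Step 2. The certificate bounds the error.** The convex sets $\{y\in Y:\ell_k(y)>\varepsilon_t\}$ have empty intersection. By Helly's theorem in $\mathbb R^5$, so does a subfamily of at most six. The minimax theorem for that subfamily gives the vector $\alpha$ in Algorithm 1.

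Average (12) with weights $\alpha$, take $\eta=0$, and let $\omega\downarrow0$. We obtain

$$
\sum_k\alpha_k\big(J^*-\mathcal L(\pi_k,\lambda)\big)\le\varepsilon_t+\zeta\qquad\text{for all }\lambda\in[0,\Lambda]. \tag{13}
$$

Concavity in $\pi$ gives $J^*-J(\bar\pi_t)\le\varepsilon_t+\zeta$.

For $\beta>0$, take $\lambda=\lambda^*$ in (13) and use (8):

$$
\beta\sum_k\alpha_k\,\mathrm{KL}(\pi_k\Vert\pi^*)\le\varepsilon_t+\zeta .
$$

By convexity of KL, $\beta\,\mathrm{KL}(\bar\pi_t\Vert\pi^*)\le\varepsilon_t+\zeta$. The largest weight is at least $1/6$, so $\beta\,\mathrm{KL}(\hat\pi_t\Vert\pi^*)\le6(\varepsilon_t+\zeta)$.

**Step 3. The certificate decays linearly.** Set $\eta=3.5\cdot0.91^t$, which is at most $1$ for $t\ge14$. It remains to prove

$$
\varepsilon_t\le(2+4M\Lambda)\eta+\zeta. \tag{14}
$$

If some $g_k=0$, then $\varepsilon_t\le0$ and we are done. Otherwise we use the theorem of Grünbaum (1960): each side of a hyperplane through the centroid of a convex body in $\mathbb R^d$ contains at least a fraction $(d/(d+1))^d$ of its volume. Hence

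$$
\frac{\operatorname{vol}Y_t}{\operatorname{vol}Y}\le\big(1-(5/6)^5\big)^t<0.6^t. \tag{15}
$$

Suppose (14) fails. Choose $\omega>0$ with $(1+M\Lambda)\omega<\varepsilon_t-(2+4M\Lambda)\eta-\zeta$, and define the box

$$
Q=\big(u^\circ+[0,\eta]^4\big)\times\big((1-\eta)\lambda^*+[0,\eta\Lambda]\big)\subseteq Y .
$$

Since $\beta\Lambda\le M$, we have $|\partial_\lambda\mathcal L|\le2M$. So on $Q$,

$$
\mathcal L(\pi_k,\lambda)\le\mathcal L(\pi_k,\lambda^*)+2M\Lambda\eta\le J^*+2M\Lambda\eta .
$$

By (12), every $\ell_k$ exceeds $-\varepsilon_t$ on $Q$. By the definition of $\varepsilon_t$, some $\hat y\in Y$ has $\ell_k(\hat y)\ge\varepsilon_t$ for all $k$. The cuts are affine, so $(\hat y+Q)/2\subseteq Y_t$. Therefore

$$
\frac{\operatorname{vol}Y_t}{\operatorname{vol}Y}\ge2^{-5}\Big(\frac\eta2\Big)^4\eta=\frac{3.5^5}{512}\,0.91^{5t}>0.6^t,
$$

which contradicts (15). $\square$

**Frozen weights.** Suppose $R$ and $C$ are expectations under fixed densities, and steps are exact. Take $\Phi=\mathcal L$ and $Y=[0,\Lambda]$, and omit $u$. Then $Y_t$ has relative length $2^{-t}$, while $(\hat y+Q)/2$ has relative length $\eta/2$. Step 3 gives $\varepsilon_t\le2M\Lambda\eta$ for every $\eta\in(2^{1-t},1]$. Step 2 then gives the bound $4M^2\beta^{-2}2^{-t}$.

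### A.4 Exact Budget and Cost of a Step

**Proof of Corollary 4.3.** Convexity of $C$ gives

$$
C(\pi')\le\frac{\xi(B+e)+e(B-\xi)}{\xi+e}=B.
$$

Since $R$ is concave with values in $[0,1]$, we have $R(\pi')\ge R(\bar\pi_t)-e/\xi=J(\bar\pi_t)$. Finally $J=R$ on feasible policies, so $J^*$ is at least the constrained optimum. Apply Theorem 4.2. $\square$

**Proof of Proposition 4.4.** Every density with respect to the empirical distribution is at most $n$, so $\mathcal U$ is unchanged. The restricted generator has $(\phi^*)'(x)=\min\{e^x,n\}$.

Grünbaum's theorem gives $\operatorname{vol}Y_{k-1}\ge e^{-k}\operatorname{vol}Y$. On a subset of $Y$ with relative volume $\nu$, each temperature has mean at least $\nu$, the extreme case being the slab $\{\tau\le2\nu\}$. Thus both temperatures at $y_k$ are at least $e^{-k}$.

The step separates over distinct queries into problems $\max_{x\in[0,1]}F_z(x)+\beta h(x)$ with $F_z$ concave. Put $A=n(1+M\Lambda)$. Then $|F_z'|\le A$, and $F_z'$ is $A\delta e^k$-Lipschitz.

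Bisection on the derivative finds $x$ within $\eta\le1/2$ of the maximizer $x^\circ$ in $O(\log(1/\eta))$ rounds. The point $x^\circ$ maximizes $x'\mapsto F_z'(x^\circ)x'+\beta h(x')$, and $|h(x)-h(x^\circ)|\le h(\eta)\le2\sqrt\eta$. So for every $x'\in[0,1]$,

$$
F_z'(x)(x'-x)+\beta\big(h(x')-h(x)\big)\le A(1+\delta e^k)\eta+2\beta\sqrt\eta .
$$

Choose $\eta$ so that the right side is at most $\zeta$. Each round costs $O(n)$ over all queries. $\square$

### A.5 Optimal Rate of Explicit Methods (Theorem 4.5)

#### A.5.1 Lower Bound

**Step 1. The instances.** Set

$$
T=2t,\qquad m=4t+2,\qquad N=\lceil3K^2/V\rceil,\qquad \nu=1/N,\qquad \gamma=\frac K{86\beta t}\le\frac18 .
$$

Then $V/(6K^2)\le\nu\le V/(3K^2)\le1/(3K)$.

Take $NTm$ distinct, equally likely queries. Form blocks $A_1,\dots,A_T$ and $D_1,\dots,D_T$, each identified with $\{1,\dots,m\}$, and let $P$ be the remainder. The unions $A=\bigcup_jA_j$ and $D=\bigcup_jD_j$ each have mass $\nu$.

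Write $x=\pi(1\mid\cdot)$. On $A\cup P$ only judge $1$ is correct, so $r^\pi=x$. On $D$ both judges are correct, so $r^\pi=1$. The cost is a constant below the budget. Hence $\lambda^*=0$, and we may take $v^*=1$.

Call $\sigma\in[-1,1]^m$ *balanced* if it has mean $0$ and mean square $1/2$. Given balanced $\sigma_1,\dots,\sigma_T$, let $\Pi$ consist of the policies

$$
x=\tfrac12+(\theta_j-\theta_{j-1})\sigma_j\ \text{ on }A_j,\qquad x=\tfrac12+(\theta_j+\theta_{j-1})\sigma_j\ \text{ on }D_j,\qquad x=\tfrac12\ \text{ on }P,
$$

where $\theta\in[-\frac18,\frac18]^T$ and $\theta_0=\gamma$. This class is compact and convex.

Define the even function $h_j(b)=\frac1m\sum_ih(\frac12+b\,\sigma_j(i))$. Up to an additive constant,

$$
\mathcal H=\frac\nu T\sum_{j=1}^T\big[h_j(\theta_j-\theta_{j-1})+h_j(\theta_j+\theta_{j-1})\big]. \tag{16}
$$

This is strictly concave in $\theta$. It is also unchanged when any single $\theta_j$ changes sign.

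**Step 2. The optimum is $\theta^*=(\gamma,\dots,\gamma)$.** Put $d_{T+1}=0$ and $h_{T+1}=0$, and define

$$
d_j-d_{j+1}=-\frac{4\beta}K\big[h_j'(2\gamma)+h_{j+1}'(2\gamma)\big],\qquad j=1,\dots,T. \tag{17}
$$

On $[\frac14,\frac34]$ we have $|h''|\le16/3$, so $|h_j'(2\gamma)|\le16\gamma/3$. Hence $|d_j|\le256\beta t\gamma/(3K)\le1$. Let

$$
w^*=\tfrac K2(1+d_j\sigma_j)\ \text{ on }A_j,\qquad w^*=0\ \text{ on }D,\qquad w^*=\frac{1-\nu K/2}{1-2\nu}\ \text{ on }P .
$$

Then $\mathbb Ew^*=1$ and $0\le w^*\le K$. Use $\phi\le K\log K$ on $A$, $\phi(0)=1$ on $D$, and $\phi(w)\le(w-1)^2$ on $P$. This gives

$$
\mathbb E\phi(w^*)\le\nu\,(K\log K+1+K/6)\le3\nu K\log K\le\delta,
$$

so $w^*\in\mathcal U$. Moreover,

$$
\mathbb E[w^*r^\pi]=\frac12+\frac{\nu K}{4T}\sum_jd_j(\theta_j-\theta_{j-1}).
$$

By (16) and (17), $\theta^*$ is stationary for the concave function $\mathbb E[w^*r^\pi]+\beta\mathcal H(\pi)$, and so maximizes it. This function is an upper bound on $J$. At $\theta^*$, the reward takes its minimum value $1/2$ on the whole support of $w^*$, so the bound is attained. Thus $\theta^*$ gives $\pi^*$, and the instance is $K$-regular.

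**Step 3. Each step reveals one block.** Given at most $2t$ vectors in $\mathbb R^m$, some balanced vector is orthogonal to all of them. Indeed, impose these equations and the zero-mean equation on $[-1,1]^m$. A vertex of the resulting polytope has at least $m-(2t+1)=m/2$ coordinates equal to $\pm1$. Scale it down to mean square $1/2$.

On receiving the $k$-th function $G_k$, choose $\sigma_k$ orthogonal to the restrictions of $G_1,\dots,G_k$ to $A_k$ and to $D_k$. Answer with the maximizer over $\{\theta:\theta_j=0\text{ for }j\ge k\}$, which depends only on $\sigma_1,\dots,\sigma_k$. After step $t$, choose each remaining $\sigma_j$ orthogonal to the restrictions of all $t$ functions to $A_j$ and to $D_j$.

These answers are correct for the final class. For $j\ge k$, the vector $\sigma_j$ is orthogonal to $G_k$ on both blocks. So the linear term of step $k$ does not involve $\theta_k,\dots,\theta_T$. By the sign symmetry and strict concavity of (16), its maximizer has $\theta_j=0$ for all $j\ge k$.

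**Step 4. Two indistinguishable instances.** Replacing $\sigma_j$ by $-\sigma_j$ for all $j>t$ preserves every answer, and hence the output. The two optimal policies equal $\frac12\pm2\gamma\sigma_j$ on $D_j$ for $j>t$. These blocks have total mass $\nu/2$. So for one of the two instances, the output $x$ satisfies

$$
\mathbb E(x-x^*)^2\ge\frac\nu2\cdot4\gamma^2\cdot\frac12=\nu\gamma^2 .
$$

Pinsker's inequality now gives

$$
\mathrm{KL}(\pi\Vert\pi^*)\ge2\nu\gamma^2\ge\frac V{3\cdot86^2\,\beta^2t^2}\ge\frac V{23000\,\beta^2t^2}.\qquad\square
$$

#### A.5.2 Upper Bound

**Step 1. A smooth dual.** Let $p=(w,\mu)$ range over the closed convex set $\mathcal P=\mathcal U\times\{\lambda v:\lambda\ge0,\ v\in\mathcal U\}$, with norm $\|p\|^2=\mathbb Ew^2+M^2\mathbb E\mu^2$. Define the convex function of $p$

$$
\Psi_\pi(p)=\mathbb E[wr^\pi-\mu c^\pi]+\beta\mathcal H(\pi)+B\,\mathbb E\mu+\tfrac\beta2(\mathbb E\mu)^2 ,
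$$

and let $\Psi=\max_\pi\Psi_\pi$. One step (2) returns the maximizer $\pi_p$. For all $p\in\mathcal P$, we have $\Psi(p)\ge\mathcal L(\pi^*,\mathbb E\mu)\ge J^*$.

Let $\Delta=|\pi(1\mid z)-\pi_p(1\mid z)|$. By (10) and Pinsker's inequality,

$$
\Psi_\pi(p')-\Psi_{\pi_p}(p')\le\mathbb E\big[(|w'-w|+M|\mu'-\mu|)\Delta-2\beta\Delta^2\big]\le\frac{\|p'-p\|^2}{4\beta}. \tag{18}
$$

**Step 2. Acceleration.** Let $a_k=\beta k$, $A_k=\beta k(k+1)/2$ and $p_0=q_0=(1,0)$. For $k\ge1$, set

$$
\tilde p_k=\frac{A_{k-1}p_{k-1}+a_kq_{k-1}}{A_k},\qquad \pi_k=\pi_{\tilde p_k},\qquad q_k=\arg\min_{\mathcal P}\Gamma_k,\qquad p_k=\frac{A_{k-1}p_{k-1}+a_kq_k}{A_k},
$$

where $\Gamma_k(p)=\frac12\|p-p_0\|^2+\sum_{i\le k}a_i\Psi_{\pi_i}(p)$.

We claim that $\min\Gamma_k\ge A_k\Psi(p_k)$. This is trivial for $k=0$. Strong convexity of $\Gamma_{k-1}$ and induction give

$$
\begin{aligned}
\Gamma_k(q_k)&\ge A_{k-1}\Psi_{\pi_k}(p_{k-1})+a_k\Psi_{\pi_k}(q_k)+\tfrac12\|q_k-q_{k-1}\|^2\\
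&\ge A_k\Big(\Psi_{\pi_k}(p_k)+\frac{A_k}{2a_k^2}\|p_k-\tilde p_k\|^2\Big)\ \ge\ A_k\Psi(p_k).
\end{aligned}
$$

The last inequality uses (18) and $A_k/(2a_k^2)\ge1/(4\beta)$.

At $p^*=(w^*,\lambda^*v^*)$, regularity and (10) give $\Psi_{\pi_i}(p^*)\le J^*-\beta\,\mathrm{KL}(\pi_i\Vert\pi^*)$. Since $\Gamma_t(p^*)\ge A_tJ^*$, the output $\pi=\sum_ia_i\pi_i/A_t$ satisfies

$$
\mathrm{KL}(\pi\Vert\pi^*)\le\frac{\|p^*-p_0\|^2}{2\beta A_t}\le\frac{\mathbb E(w^*-1)^2+(M\lambda^*)^2\,\mathbb E(v^*)^2}{\beta^2t^2}. \tag{19}
$$

**Step 3. Second moments.** Let $w\in\mathcal U$ with $w\le K$. Clearly $\mathbb E(w-1)^2\le K$. The ratio

$$
\frac{\phi(b)}{(b-1)^2}=\int_0^1\frac{1-\theta}{1+\theta(b-1)}\,d\theta
$$

decreases in $b$, and $\phi(K)=\int_1^K\log b\,db\ge\frac12(K-1)\log K$. Hence also $\mathbb E(w-1)^2\le2K\delta/\log K$. So $\mathbb E(w-1)^2\le2V$. Apply this to $w^*$ and $v^*$ in (19). $\square$

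### A.6 No Superlinear Rate (Theorem 4.6)

**Step 1. The robust reward is not separable.** Take three equally likely queries with $r^\pi=(x_1,x_2,1)$ and a constant cost below the budget. Write $x=(x_1,x_2)$ and $o=(\frac12,\frac12)$. Minimizing over $s$ in (4) gives $R=1-N(1-x_1,1-x_2)$, where

$$
N(f)=\inf_{\tau>0}\Big\{\tau\delta+\tau\log\frac{e^{f_1/\tau}+e^{f_2/\tau}+1}3\Big\}.
$$

At $f=o$, the $\tau$-derivative of the bracket is $\delta$ minus the KL divergence of the tilted distribution. It increases with positive slope from $\delta-\log\frac32<0$ to $\delta>0$. By the implicit function theorem, $N$ is smooth near $o$.

Along the direction $(1,-1)$, the mixed derivative of the bracket with $\tau$ vanishes by symmetry. So the second derivative of $N$ in that direction equals that of the bracket, which is positive. Homogeneity gives $\nabla^2N(o)(1,1)^\top=0$. Hence $\partial_{12}N(o)\ne0$.

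Thus $F(x)=3R(x)/\beta+h(x_1)+h(x_2)$ is concave, and it is smooth with $\partial_{12}F\ne0$ on a small closed disc $X=\mathbb D(o,\varrho_0)$.

**Step 2. The policy classes.** Near $0$, define the smooth increasing function $b(\cdot)>\frac12$ by $h(b(s))=h(\frac34)-s$. For a function $G$ on $X$ that is close to $0$, let

$$
\Pi_G=\{(x,x_3):x\in X,\ b(G(x))\le x_3\le1\}.
$$

Choose $\mu>0$ with $b'(0)\mu/2>|b''(0)|\,|\nabla F(o)|^2$, and put

$$
G_0(x)=\langle\nabla F(o),x-o\rangle+\tfrac\mu2|x-o|^2 .
$$

Fix a smooth $\psi$ supported in the open unit disc, with $\psi(x)=x_2$ for $|x|\le\frac12$. Fix $\eta\in(0,\mu/4]$ with $\eta\sup\|\nabla^2\psi\|\le\mu/2$.

We will add to $G_0$ bumps $\eta\varrho_k^2\,\psi((x-o_k)/\varrho_k)$, where $o_0=o$ and $\mathbb D(o_{k+1},\varrho_{k+1})\subset\mathbb D(o_k,\varrho_k/2)$. At each point at most one bump has nonzero Hessian, so $\nabla^2G\succeq\frac\mu2I$. Also $G\to0$ and $\nabla G\to\nabla F(o)$ as $\varrho_0\to0$, uniformly over these choices. Fix $\varrho_0$ so small that

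$$
\nabla^2(b\circ G)=b'\,\nabla^2G+b''\,\nabla G\nabla G^\top\succeq0
$$

for all of them. Then every $\Pi_G$ is compact and convex.

Only the entropy depends on $x_3$, so $\pi^*$ and every answer have $x_3=b(G(x))$. Hence $\pi^*$ maximizes $F-G$ on $X$. A sample-wise step maximizes $\chi_1(x_1)+\chi_2(x_2)-G(x)$ for some concave functions $\chi_1,\chi_2$.

**Step 3. The resisting oracle.** After $k$ steps, we maintain $G_k$ and a closed disc $X_k=\mathbb D(o_k,\varrho_k)$ such that:

- $G_k-G_0$ is affine on $X_k$;
- $o_k$ is a stationary point of $F-G_k$;
- all earlier answers are correct for $G_k$ and lie outside $X_k$.

These conditions hold for $k=0$. Consider the two candidates

$$
G^{(0)}=G_k,\qquad G^{(1)}=G_k+\eta\varrho_k^2\,\psi\big((\cdot-o_k)/\varrho_k\big).
$$

They agree near every earlier answer. By concavity, those answers are correct for both.

For $\theta\in[0,1]$, let $o(\theta)$ maximize $F-G_k-\theta\eta\varrho_kx_2$ on $X_k$. Strong concavity gives $|o(\theta)-o_k|\le\eta\varrho_k/\mu\le\varrho_k/4$. So $o(i)$ is the stationary point of $F-G^{(i)}$ for $i=0,1$, and

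$$
o'(\theta)=-\eta\varrho_k\,(\mu I-\nabla^2F)^{-1}(0,1)^\top .
$$

Since $\partial_{12}F$ does not vanish on $X$, the first coordinates of $o(0)$ and $o(1)$ differ by at least $\kappa\varrho_k$. Here $\kappa>0$ does not depend on $k$ or on the method. Set $q=\min\{1/5,\kappa/3\}$.

Suppose that, for both $i$, the answer to step $k+1$ under $G^{(i)}$ lies in $\mathbb D(o(i),q\varrho_k)$. Both answers are then interior to $\mathbb D(o_k,\varrho_k/2)$. On that disc the two step objectives are separable, and they have the same strictly concave $x_1$-part. The answers therefore have equal first coordinates. This gives $\kappa\le2q$, a contradiction.

So for some $i$, the answer lies outside $\mathbb D(o(i),q\varrho_k)$. Return that answer, and set $G_{k+1}=G^{(i)}$, $o_{k+1}=o(i)$ and $\varrho_{k+1}=q\varrho_k$. All three conditions are preserved.

After $t$ steps, both candidates are consistent with every answer. For one of them, the output errs in $x_1$ by at least $\kappa\varrho_0q^t/2$. Pinsker's inequality gives

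$$
\mathrm{KL}(\pi\Vert\pi^*)\ge\frac{\kappa^2\varrho_0^2}{6}\,q^{2t}.\qquad\square
$$
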